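# A Short Convergence Proof for Enhanced Proximal DC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider difference-of-convex (DC) minimization in which the subtracted function is a maximum of smooth convex functions over a compact index set. Lu, Zhou and Sun [10] introduced three algorithms for this problem and proved that all their accumulation points are $(\alpha,\eta)$-D-stationary. We prove this theorem for the three algorithms at once, with the same hypotheses and parameter ranges, from one inequality and one monotone sequence. The same two ingredients give a short proof that the iterates of the two exact algorithms converge under the Kurdyka–Łojasiewicz property. That proof never identifies an active index. It therefore dispenses with the uniqueness and gap conditions of [10] and covers infinite index sets, a case left open there. As a byproduct, the iteration bound $O(\epsilon^{-2})$ of [10] improves to $O(\epsilon^{-1})$.

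**Keywords:** nonsmooth DC program, D-stationary point, proximal DCA, extrapolation, Kurdyka–Łojasiewicz property

**AMS subject classifications:** 90C26, 90C30, 65K05

## 1 Introduction

Many nonconvex problems ask for the minimum of a difference of two convex functions. We study the class

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\qquad f=f_s+f_n,\qquad g(x)=\max_{y\in\mathcal Y}\psi(x,y), \tag{1.1}$$

where $F=+\infty$ outside $\mathrm{dom}(f)$. The setting is that of [10].

**Assumption 1.**

(a) *The function $f_n$ is proper, closed and convex.*

(b) *The function $f_s:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, where $L\ge0$.*

(c) *The set $\mathcal Y\subset\mathbb R^m$ is compact. For some open convex $\Omega\supseteq\mathrm{dom}(f)$, the function $\psi$ is continuous on $\Omega\times\mathcal Y$ and each $\psi(\cdot,y)$ is convex and $C^1$ on $\Omega$.*

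(d) *$F$ is lower semicontinuous, and $F^*:=\inf F$ is finite.*

Lower semicontinuity of $F$ is stated in [10] just after the assumptions and is used in its proofs. Remark 1 explains why we list it explicitly.

The classical DC algorithm (DCA) linearizes $g$ at the current iterate. In general it finds only critical points, as does its proximal version with extrapolation, due to Wen, Chen and Pong [14]. For finite $\mathcal Y$, Pang, Razaviyayn and Alvarado [12] obtained directional stationary (D-stationary) points by an enhanced DCA (EDCA) that tries every nearly active index.

Lu, Zhou and Sun [10] designed an inexact version, iEDCA, and two proximal versions with extrapolation, EPDCA$_1$ and EPDCA$_2$. Their main result [10, Theorems 1, 2 and 6] is that the accumulation points of these methods have a stronger property, called $(\alpha,\eta)$-D-stationarity. For EPDCA$_1$ they also proved convergence of the entire sequence [10, Theorem 3]. The Kurdyka–Łojasiewicz (KL) part of that theorem requires each accumulation point to have a unique active index, separated from the others by a gap.

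Among later works, Dong and Tao [5] proved linear convergence of DCA-based methods to D-stationary points under error bounds. Liu, Pong and Takeda [9] removed the differentiability of $g$ from the analysis of [14]. Closest to ours is the work of Le Thi, Huynh and Pham Dinh [7], who give a unified D-stationarity proof for monotone schemes without extrapolation. They also prove convergence of the iterates without a unique active index, for a finite maximum of strongly convex pieces such that each $f-\psi(\cdot,y)$ satisfies a Łojasiewicz inequality.

In this paper we simplify both parts of the analysis of [10].

- **Accumulation points (Theorem 1).** We keep the classical plan of [10, 12], which is descent followed by a passage to the limit. One inequality replaces the three algorithm-specific chains of estimates. One potential, a variant of that in [14], gives boundedness, vanishing steps and convergence of the values together. This removes the telescoping estimates and the analysis of the positive and negative variations of $F(x^k)$. Taking the limit for one index at a time removes the compactness lemma [10, Lemma 1].

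- **The entire sequence (Theorem 2).** The proof in [10] shows that the accumulation set is connected and identifies the active index by a covering argument. It then invokes the uniformized KL property of [4] and solves a two-step recursion. We need none of these steps, because we apply the KL inequality at a proximal point of $F$ instead of at an iterate.

The second argument draws on known ideas. Majorization steps are compared with exact proximal steps in [11], among other places, and nearly stationary points close to an iterate are the theme of [6]. The final trapping argument is that of [2]. See [8] for transferring the KL property to quadratically regularized functions, and [3, 15] for other KL analyses of model-based methods.

Section 2 collects the definitions. Section 3 states the algorithms and proves the results, and Section 4 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the limiting subdifferential, which is the usual one for convex functions. We use two standard rules: $0\in\partial h(p)$ at a local minimizer $p\in\mathrm{dom}(h)$, and $\partial(h+q)=\partial h+\nabla q$ when $q$ is $C^1$ [13, Theorem 10.1 and Exercise 8.8(c)].

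The function $g$ is finite and convex on $\Omega$, hence continuous there. For $x\in\Omega$ and $\eta\ge0$, let

$$\mathcal A(x,\eta)=\{y\in\mathcal Y:g(x)-\psi(x,y)\le\eta\},\qquad \mathcal A(x)=\mathcal A(x,0)\neq\emptyset .$$

## 2 Preliminaries

For $u\in\mathrm{dom}(f)$ and $y\in\mathcal Y$, define the model

$$M(x;u,y)=f(x)-\psi(u,y)-\langle\nabla_x\psi(u,y),x-u\rangle .$$

Since $\psi(\cdot,y)$ is convex and does not exceed $g$,

$$M(\cdot\,;u,y)\ge F,\qquad\text{and}\qquad M(u;u,y)=F(u)\ \text{ if }y\in\mathcal A(u). \tag{2.1}$$

**Definition 1** ([10]). *Let $\alpha>0$ and $\eta,\epsilon\ge0$. A point $\bar x\in\mathrm{dom}(f)$ is an $\epsilon$-approximate $(\alpha,\eta)$-D-stationary point of (1.1) if*

$$F(\bar x)\le M(x;\bar x,y)+\frac1{2\alpha}\|x-\bar x\|^2+\epsilon,\qquad\forall x\in\mathbb R^n,\ \forall y\in\mathcal A(\bar x,\eta).$$

*When $\epsilon=0$, it is called an $(\alpha,\eta)$-D-stationary point.*

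The next definition is needed only in Section 3.2.

**Definition 2.** *A lower semicontinuous function $h$ is a KL function if the following holds whenever $\partial h(\bar x)\ne\emptyset$. There are $\kappa>0$ and a continuous concave $\varphi:[0,\kappa)\to\mathbb R_+$, of class $C^1$ with $\varphi'>0$ on $(0,\kappa)$, such that*

$$\varphi'(h(x)-h(\bar x))\,\mathrm{dist}(0,\partial h(x))\ge1$$

*for all $x$ near $\bar x$ with $0<h(x)-h(\bar x)<\kappa$.*

Subtracting a constant, we always take $\varphi(0)=0$.

## 3 A common analysis of three enhanced DC algorithms

Fix $x^{-1}=x^0\in\mathrm{dom}(f)$, constants $\tilde\eta,c>0$, and a bounded sequence $\beta_k\ge0$ with

$$b:=L\sup_k\beta_k^2<c .$$

At iteration $k$, put $z^k=x^k+\beta_k(x^k-x^{k-1})$ and

$$\begin{aligned}
R_k(x)&=f_s(z^k)+\langle\nabla f_s(z^k),x-z^k\rangle+\tfrac L2\|x-z^k\|^2-f_s(x),\\
Q_k(x,y)&=M(x;x^k,y)+\tfrac c2\|x-x^k\|^2+R_k(x),\\
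P_k(x)&=F(x)+\tfrac c2\|x-x^k\|^2 .
\end{aligned}$$

The term $f_s(x)$ cancels in $Q_k$, which is exactly the subproblem objective of [10]. The three methods of [10] choose $x^{k+1}$ as follows.

**EPDCA$_1$** ($\mathcal Y$ finite). For each $y\in\mathcal A(x^k,\tilde\eta)$, let $\hat x^y$ minimize $Q_k(\cdot,y)$. Take as $x^{k+1}$ a candidate $\hat x^y$ with the least value of $P_k$.

**EPDCA$_2$** ($\mathcal Y$ compact). Take as $x^{k+1}$ a minimizer of $x\mapsto\min_{y\in\mathcal A(x^k,\tilde\eta)}Q_k(x,y)$.

**iEDCA** ($\mathcal Y$ finite). Use the splitting $f_s=0$, $f_n=f$, with $L=0$, $c=1$ and $\beta_k\equiv0$. Proceed as in EPDCA$_1$, but require only that $\mathrm{dist}(0,\partial_xQ_k(\hat x^y,y))\le\delta_k$, where $B:=\sum_k\delta_k^2<\infty$.

For the first two methods we set $\delta_k\equiv0$ and $B=0$. EDCA is iEDCA with $\delta_k\equiv0$. From now on, $\{x^k\}$ is generated by any one of these methods, and $d_k=\|x^k-x^{k-1}\|$. The update rules enter only through the following lemma.

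**Lemma 1.** *For all $k\ge0$, $x\in\mathbb R^n$ and $y\in\mathcal A(x^k,\tilde\eta)$,*

$$F(x^{k+1})+\frac c2d_{k+1}^2\le M(x;x^k,y)+\frac c2\|x-x^k\|^2+\frac L2\|x-z^k\|^2+\frac{\delta_k^2}2 . \tag{3.1}$$

*Proof.* Assumption 1(b) gives $0\le R_k(x)\le\frac L2\|x-z^k\|^2$. By the upper bound, it suffices to show that $P_k(x^{k+1})\le Q_k(x,y)+\delta_k^2/2$. By the lower bound and (2.1), $P_k\le Q_k(\cdot,y')$ for every $y'\in\mathcal Y$. For EPDCA$_2$ this gives

$$P_k(x^{k+1})\le\min_{y'\in\mathcal A(x^k,\tilde\eta)}Q_k(x^{k+1},y')\le Q_k(x,y).$$

For the other two methods it gives

$$P_k(x^{k+1})\le P_k(\hat x^y)\le Q_k(\hat x^y,y)\le Q_k(x,y)+\delta_k^2/2 .$$

For EPDCA$_1$, the last step is the definition of $\hat x^y$. For iEDCA, the function $Q_k(\cdot,y)$ is $1$-strongly convex, so $Q_k(\hat x^y,y)-Q_k(x,y)\le\delta_kt-t^2/2\le\delta_k^2/2$ with $t=\|x-\hat x^y\|$. □

### 3.1 Subsequential convergence

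The main theorem below consists of Theorems 1, 2 and 6 of [10].

**Theorem 1.** *Let Assumption 1 hold, and let $\{x:F(x)\le F(x^0)+B/2\}$ be bounded. Then:*

(i) *$\{x^k\}$ is bounded;*

(ii) *$\|x^k-x^{k-1}\|\to0$;*

(iii) *$F(x^k)$ converges, and its limit equals $F(\bar x)$ for every accumulation point $\bar x$ of $\{x^k\}$;*

(iv) *every accumulation point is $(\alpha,\eta)$-D-stationary for all $\alpha\in(0,(L+c)^{-1}]$ and $\eta\in[0,\tilde\eta)$.*

*Proof.* Set

$$E_k=F(x^k)+\frac{c+b}4d_k^2+\frac12\sum_{j\ge k}\delta_j^2,\qquad \sigma=\frac{c-b}4>0 .$$

For $x=x^k$ and $y\in\mathcal A(x^k)$, the right side of (3.1) is at most $F(x^k)+\frac b2d_k^2+\frac12\delta_k^2$. Rearranging gives

$$\Delta_k:=E_k-E_{k+1}\ge\sigma\,(d_k^2+d_{k+1}^2). \tag{3.2}$$

Thus $F^*\le F(x^k)\le E_k\le E_0=F(x^0)+B/2$, which proves (i). Moreover, $E_k$ decreases to a finite limit $\zeta$. Then (3.2) gives (ii), and hence $F(x^k)\to\zeta$.

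Let $x^k\to\bar x$ along a subsequence. By (ii), $z^k\to\bar x$ along it as well. Lower semicontinuity gives $F(\bar x)\le\zeta$, so $\bar x\in\mathrm{dom}(f)\subseteq\Omega$. Fix $\eta\in[0,\tilde\eta)$ and $y\in\mathcal A(\bar x,\eta)$. The continuous function $g-\psi(\cdot,y)$ is less than $\tilde\eta$ at $\bar x$, so $y\in\mathcal A(x^k,\tilde\eta)$ for all large $k$ in the subsequence. Passing to the limit in (3.1), we obtain

$$F(\bar x)\le\zeta\le M(x;\bar x,y)+\frac{L+c}2\|x-\bar x\|^2,\qquad\forall x\in\mathbb R^n .$$

This proves (iv). For $x=\bar x$ and $y\in\mathcal A(\bar x)$, the right side equals $F(\bar x)$, which proves (iii). □

**Remark 1.** Lower semicontinuity of $F$ follows from Assumption 1(a)–(c) whenever $\Omega$ contains the closure of $\mathrm{dom}(f)$. In general it must be read as a hypothesis, both here and in [10]. For example, take $f(x)=x+1/x$ and $g(x)=1/x$ on $\mathrm{dom}(f)=\Omega=(0,\infty)$. All other hypotheses hold, but $F(x)=x$ has no stationary point in its domain.

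### 3.2 Convergence of the whole sequence

In the rest of the paper $\delta_k\equiv0$, so the method is EPDCA$_1$, EPDCA$_2$ or EDCA. Since $\frac L2\|x-z^k\|^2\le L\|x-x^k\|^2+bd_k^2$, inequality (3.1) yields

$$F(x^{k+1})\le E_{k+1}\le M(x;x^k,y)+\frac{2L+c}2\|x-x^k\|^2+b\,d_k^2 \tag{3.3}$$

for all $x\in\mathbb R^n$ and $y\in\mathcal A(x^k,\tilde\eta)$.

**Theorem 2.** *In the setting of Theorem 1 with $\delta_k\equiv0$, assume one of the following:*

(i) *the set of accumulation points of $\{x^k\}$ has an isolated point;*

(ii) *$F$ is a KL function, and $\nabla_x\psi(\cdot,y)$ is locally Lipschitz on $\Omega$, uniformly in $y\in\mathcal Y$.*

*Then $\{x^k\}$ converges, and its limit is $(\alpha,\eta)$-D-stationary for all $\alpha\in(0,(L+c)^{-1}]$ and $\eta\in[0,\tilde\eta)$.*

*Proof.* By Theorem 1, only convergence needs to be shown.

(i) This is Ostrowski's classical argument. Let $\bar x$ be the isolated point. For every small $\rho>0$, the compact shell $\rho\le\|x-\bar x\|\le2\rho$ contains $x^k$ for only finitely many $k$, and eventually $d_k<\rho$. A sufficiently late iterate with $\|x^k-\bar x\|<\rho$ is therefore followed only by such iterates. Hence $x^k\to\bar x$.

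(ii) Let $\bar x$ be an accumulation point, so that $F(\bar x)=\zeta$. Choose a closed ball $U\subset\Omega$ with center $\bar x$ and radius $2\rho$ on which all $\nabla_x\psi(\cdot,y)$ are $\Lambda$-Lipschitz. Since $g-\psi$ is uniformly continuous on $U\times\mathcal Y$, we may shrink $U$ so that $\mathcal A(x)\subseteq\mathcal A(u,\tilde\eta)$ for all $x,u\in U$.

For $x,x^k\in U$ we can then use an index $y\in\mathcal A(x)$ in (3.3). For this index, $M(x;x^k,y)\le F(x)+\frac\Lambda2\|x-x^k\|^2$. As $E_k=E_{k+1}+\Delta_k$ and $d_k^2\le\Delta_k/\sigma$, we get

$$E_k\le F(x)+\mu\|x-x^k\|^2+\mu\Delta_k\qquad\text{whenever }x,x^k\in U, \tag{3.4}$$

where $\mu=\max\{(2L+c+\Lambda)/2,\ 1+b/\sigma\}$. In the limit along a subsequence, (3.4) shows that $\bar x$ minimizes $F+\mu\|\cdot-\bar x\|^2$ on $U$. Thus $0\in\partial F(\bar x)$, and Definition 2 supplies $\kappa$ and $\varphi$. Shrink $U$ into the corresponding neighborhood, which preserves (3.4), and put

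$$r_k=E_k-\zeta,\qquad\theta(t)=4\sqrt{\mu t}+8\mu\,\varphi(t/2).$$

Choose $K$ so that $r_k<\kappa$ and $\Delta_k<\rho^2$ for $k\ge K$. We claim that

$$\sqrt{\Delta_k}\le\theta(r_k)-\theta(r_{k+1})\qquad\text{if }k\ge K\text{ and }\|x^k-\bar x\|<\rho. \tag{3.5}$$

If $r_k=0$, both sides vanish, so assume $r_k>0$. Let $p$ minimize the lower semicontinuous function $F+2\mu\|\cdot-x^k\|^2$ on the compact set $U$, and let $s=\|p-x^k\|$. By minimality and (3.4),

$$F(p)+2\mu s^2\le F(x^k)\le E_k\le F(p)+\mu s^2+\mu\Delta_k .$$

Hence $s^2\le\Delta_k<\rho^2$, so $p$ is interior to $U$ and $4\mu(x^k-p)\in\partial F(p)$. Consequently,

$$\mathrm{dist}(0,\partial F(p))\le4\mu\sqrt{\Delta_k},\qquad r_k-2\mu\Delta_k\le F(p)-\zeta\le r_k .$$

If $r_k>4\mu\Delta_k$, then $r_k/2<F(p)-\zeta<\kappa$. Since $\varphi'$ is nonincreasing, the KL inequality at $p$ gives $4\mu\varphi'(r_k/2)\sqrt{\Delta_k}\ge1$. If $r_k\le4\mu\Delta_k$, then $2\sqrt{\mu/r_k}\,\sqrt{\Delta_k}\ge1$. In both cases $\theta'(r_k)\sqrt{\Delta_k}\ge1$. By concavity of $\theta$,

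$$\sqrt{\Delta_k}\le\theta'(r_k)\,\Delta_k\le\theta(r_k)-\theta(r_{k+1}),$$

which is (3.5).

Finally, since $\theta(r_j)\to0$, there is $j\ge K$ with $\|x^j-\bar x\|+\theta(r_j)/\sqrt\sigma<\rho$. If $x^j,\dots,x^k$ lie at distance less than $\rho$ from $\bar x$, then (3.2) and (3.5) give

$$\sum_{i=j}^kd_{i+1}\le\theta(r_j)/\sqrt\sigma ,$$

and so $x^{k+1}$ does too. By induction this bound holds for all $k\ge j$. Thus $\sum_kd_k<\infty$, and $\{x^k\}$ converges. □

**Remark 2.** Theorem 2 contains [10, Theorem 3 and Corollary 1]. There $\mathcal Y$ is finite, so uniformity in $y$ is automatic. Theorem 3 of [10] assumes that $H(x,u)=F(x)+\frac c2\|x-u\|^2$ is a KL function. This implies that $F$ is one, because $H(x,x)=F(x)$ and $\partial H(x,x)=\partial F(x)\times\{0\}$. Its further assumptions, a unique active index and a gap larger than $2\tilde\eta$, are not needed. For EPDCA$_2$, Theorem 2 answers the question raised in [10, Remark 5].

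### 3.3 Iteration complexity

Write $D=F(x^0)-F^*$.

**Corollary 1.** *Let Assumption 1 hold, let $\delta_k\equiv0$, and let $\epsilon>0$. Then $x^k$ is an $\epsilon$-approximate $((2L+c)^{-1},\tilde\eta)$-D-stationary point whenever*

$$e_k:=F(x^k)-F(x^{k+1})+b\,d_k^2\le\epsilon .$$

*This happens for some $k\le\dfrac{c+b}{c-b}\cdot\dfrac D\epsilon$.*

*Proof.* Adding $F(x^k)-F(x^{k+1})$ to (3.3) gives the first claim. Summing (3.2), whose proof did not use the bounded level set, and recalling $d_0=0$, we get $\sum_kd_k^2\le2D/(c-b)$. Therefore $\sum_{k<N}e_k\le\frac{c+b}{c-b}D$ for every $N$, which gives the second claim. □

**Remark 3.** The stopping tests and bounds of [10, Theorems 4, 5 and 7] also follow. They assume that $F$ is $L_0$-Lipschitz on $\{x:F(x)\le F(x^0)\}$, so that $e_k\le L_0d_{k+1}+bd_k^2$. Hence $e_k\le\epsilon$ once

$$d_k+d_{k+1}\le\tau:=\min\{1,\epsilon/b,\epsilon/L_0\},$$

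with $\epsilon/0=\infty$. Since $\sum_k(d_k+d_{k+1})^2\le8D/(c-b)$, this occurs for some $k\le8D/((c-b)\tau^2)$. For EDCA, where $b=0$ and $c=1$, the test $d_{k+1}\le\epsilon/L_0$ suffices and is met for some $k\le2L_0^2D/\epsilon^2$.

## 4 Concluding remarks

All the convergence theorems of [10] follow from inequality (3.1) by varying the test point $x$. The current iterate gives descent. A fixed point gives $(\alpha,\eta)$-D-stationarity in the limit. A proximal point of $F$ gives finite length under the KL property. The results therefore hold for any other update rule that satisfies (3.1).

Theorem 2 and Corollary 1, like their counterparts in [10], concern exact subproblem solutions. We have not addressed convergence of the whole iEDCA sequence when the errors $\delta_k$ are nonzero.
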